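\documentclass[journal]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{framed}
\usepackage{braket}

\def\II{\mathbb I}
\def\FF{\mathbb F}
\def\ZZ{\mathbb Z}
\def\EE{\mathbb E}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Lmm}{Lemma}
\newtheorem{Thm}{Theorem}
\newtheorem{Dfn}{Definition}
\newtheorem{Crl}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Classical phase error correction does not imply leftover hashing:\\
An exponential separation for linear hash functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Privacy amplification is justified either by a leftover hashing lemma, or by showing that the codes defined by a linear hash function correct phase errors.
The two approaches are known to be equivalent if the decoder may use quantum side information.
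We show that the equivalence fails for classical decoders of the Shor-Preskill type.
For all $T$ and $\varepsilon$, and for block lengths doubly exponential in $T/\varepsilon$ or longer, there exists a random linear hash function whose codes correct any set of $2^T$ phase errors with failure probability $\varepsilon$, and which is nevertheless broken by a finite-dimensional quantum adversary who lowers the min-entropy by only $O(\log(T/\varepsilon))$ bits.
This is optimal up to a constant factor.
An arbitrarily large gap persists when the phase errors have a small constant entropy rate.
The proof rests on a generalized magic square that has an operator solution for every right hand side.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
The last step of quantum key distribution (QKD) is privacy amplification (PA), in which Alice applies a randomly chosen hash function $g$ to her $n$-bit sifted key.
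If $g$ is linear, its row space is an error correcting code $C^g$.
The two standard approaches to the security proof ask different things of the hash function:
\begin{itemize}
\item Phase error correction (PEC)-based approach \cite{Mayers,SP00,Koashi}:
One shows that the phase error belongs to a known set of at most $2^T$ patterns.
The code $C^g$ is then required to correct any such set.
This is a condition of classical coding theory.
\item Leftover hashing lemma (LHL)-based approach \cite{Renner}:
One shows that the conditional min-entropy of the sifted key is at least $n-t$.
We call $t$ the {\it leakage}.
The hash function is then required to extract a secret key from every quantum state with this leakage.
\end{itemize}
Tsurumaru \cite{T20} proved that the approaches are equivalent for universal$_2$ hash functions, and asked what happens for other hash functions.
The decoder in his conversion is not classical, since it measures a quantum ancilla after seeing the syndrome.
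For decoders of that kind, the equivalence is now known for all linear hash functions \cite{Renes18,T22}.

These results translate one quantum condition into another.
They do not tell us whether the two requirements listed above agree.
It is natural to expect that they do.
The second requirement implies the first with $T=t$ (lemma \ref{lmm:LHL_to_PEC} below), and for (almost) dual universal$_2$ functions one and the same property yields both \cite{FS08,TH13}.
If the converse held in general, even approximately, then a classical coding theorem would certify a hash function against all quantum adversaries.

In this paper we show that the converse is false, and we determine how much of it survives.
Suppose that the codes $C^g$ correct any $2^T$ phase errors with average failure probability $\varepsilon\le1/8$.
The equivalence would guarantee secrecy up to a leakage of about $T$ bits.
We prove that the leakage which can be guaranteed for all block lengths is only
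\begin{equation}
\Theta\left(\log(T/\varepsilon)\right)
\end{equation}
bits, as $T/\varepsilon\to\infty$.
The upper bound (theorem \ref{thm:main}) is our main result.
It comes from a hash function of nearly optimal key length, whose output Eve distinguishes from an ideal key with advantage $0.99$ for every choice of $g$.
The lower bound (theorem \ref{thm:converse}) is a short argument.
The same example shows that a linear lossless condenser can fail as a compression function once the decoder's side information is quantum (corollary \ref{crl:compression}).

The mechanism is contextuality.
We construct a small number of measurements, many pairs of which have a common coarse-graining.
Any set of outcomes which imitates this agreement must be exponentially large in a power of the number of measurements.
Eve's leakage is governed by the number of measurements, whereas an uncorrectable set of phase errors would yield such a set of outcomes.

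Three remarks are in order.
The first concerns the scope of the result.
Our hash function is built for the purpose, by the probabilistic method, and its block length is at least doubly exponential in $T/\varepsilon$.
Eve is limited by the min-entropy, not by the size of her memory.
We do not know if an exponential gap occurs for $n$ polynomial in $T$, although an arbitrarily large constant factor occurs for $T$ linear in $n$ (corollary \ref{crl:rate}).
Security proofs that use universal$_2$ hashing or Trevisan's extractor \cite{DPVR12} are not affected.

The second concerns earlier separations.
Gavinsky et al.\ \cite{GKKRW} found a linear extractor that is secure against classical side information and insecure against quantum side information; see \cite{BFS17} for general bounds on that gap.
Their adversary holds $n^{-1/2}\sum_i(-1)^{a_i}\ket{i}$.
This is exactly the state produced by a set of $n$ phase errors, so the classical PEC condition detects their attack.
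It does not detect ours.
It is also known that the conventional PEC analysis can miss the optimal key rate of a given protocol (see \cite{MYKSK25} and references therein).
That gap is a property of the state, and the hash function there is secure in both senses.
Finally, Cheraghchi \cite{Cheraghchi} proved a duality between linear extractors and lossless condensers for affine sources, and Ben-Aroya and Ta-Shma \cite{BT12} used lossless condensers against quantum adversaries for sources that themselves have small support.
We are not aware of an earlier separation between the two requirements above.

The third concerns the tools that we borrow.
Our measurements generalize the magic square of Mermin and Peres \cite{Mermin,Peres}.
Linear systems with operator solutions for all right hand sides were obtained by Slofstra and Zhang \cite{SZ24} through small cancellation theory, which allows infinite-dimensional solutions.
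We obtain finite-dimensional ones from a block version of the fact that the square of a random code fills the whole space \cite{CCMZ15}.
We also use subspace designs \cite{GX13}, whose relation to list recovery is studied in \cite{BCDZ25}; a decomposition in the style of Mader \cite{Mader}; sampling of hedge graphs \cite{GKP17}; and the random weights of the count sketch \cite{CCF02}.
All the versions that we need are proved below.

\section{Review of Privacy Amplification}
\label{sec:review}

\subsection{Definition and security criterion}
We use the setting of ref.\ \cite{T20}.
States are normalized, Hilbert spaces are finite-dimensional, and logarithms are to base two.
The initial state is a classical-quantum (cq) state
\begin{equation}
\rho_{AE}=\sum_{a\in\{0,1\}^n}\ket{a}\bra{a}_A\otimes\rho^a_E .
\end{equation}
Its conditional min-entropy $H_{\min}(\rho_{AE}|E)$ is the largest $h$ such that $\rho_{AE}\le2^{-h}\II_A\otimes\sigma_E$ for some state $\sigma_E$.

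A {\it random linear hash function} $G$ is a random surjective linear map $g:\{0,1\}^n\to\{0,1\}^m$, chosen independently of the state and announced publicly.
The final key is $k=g(a)$, and we write $\rho^g_{KE}$ for its joint state with Eve.
Secrecy is measured by
\begin{eqnarray}
d_1(\rho^g_{KE})&:=&\left\|\rho^g_{KE}-2^{-m}\II_K\otimes\rho_E\right\|_1,\\
d_1(\rho_{KEG})&:=&\sum_g\Pr(G=g)\,d_1(\rho^g_{KE}).
\end{eqnarray}
Thus $\frac12d_1$ is Eve's best advantage in distinguishing the actual key from an ideal one.

\subsection{Classical phase error correction}
The code defined by $g$ is $C^g:=(\ker g)^\perp$.
For a nonempty set $S\subseteq\{0,1\}^n$ and a linear code $C$, let $S/C$ be the set of cosets of $C$ that meet $S$, and let
\begin{equation}
f(S,C):=1-\frac{|S/C|}{|S|}.
\end{equation}
This is the failure probability of the best decoder which must identify a uniformly random element of $S$ from its syndrome.

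\begin{Dfn}[Phase correcting hash function]
\label{dfn:PC}
A random linear hash function $G$ is $(T,\varepsilon)$-phase correcting if $\EE f(S,C^G)\le\varepsilon$ for every nonempty $S$ with $|S|\le2^T$.
\end{Dfn}

In other terminology, the syndrome map of $C^G$ is a strong lossless condenser.
A uniformly random code of dimension $m=n-T-\lceil\log(1/\varepsilon)\rceil$ has this property.
Counting syndromes shows that $m\le n-T+1$ is necessary for an integer $T\le n$ and $\varepsilon\le1/2$.

\subsection{Existing results on the security}
The next two lemmas are standard.
The first shows that definition \ref{dfn:PC} is all that a conventional PEC-based proof needs.

\begin{Lmm}[PEC-based security bound]
\label{lmm:PEC}
Let the sifted key be the outcome of the $Z$-basis measurement of $n$ qubits $A$ in a state $\rho_{A\bar AE}$.
Suppose that a fixed measurement of $\bar A$ has an outcome $\mu$ such that the $X$-basis outcome of $A$ lies in a set $S_\mu$, with $|S_\mu|\le2^T$, except with probability $\delta$.
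If $G$ is $(T,\varepsilon)$-phase correcting, then
\begin{equation}
d_1(\rho_{KEG})\le2\sqrt2\sqrt{\varepsilon+\delta}.
\end{equation}
\end{Lmm}
\begin{proof}
If the $X$-basis outcome can be found from its syndrome and $\bar A$ with average failure probability $P^{\rm ph}$, then $d_1(\rho_{KEG})\le2\sqrt2\sqrt{P^{\rm ph}}$ (see \cite{HT12}, and section III-C and appendix C of \cite{T20}).
Fix $\mu$, and let $\pi$ be the conditional distribution of that outcome.
Put $S^\theta=\{u\in S_\mu:\pi(u)>\theta\}$.
The decoder which outputs the most likely element of $S_\mu$ in the given coset errs on a part of $S_\mu$ of weight
$\int_0^\infty(|S^\theta|-|S^\theta/C^g|)\,d\theta$.
The average of this over $g$ is at most $\varepsilon\int_0^\infty|S^\theta|\,d\theta\le\varepsilon$.
Hence $P^{\rm ph}\le\varepsilon+\delta$.
\end{proof}

\begin{Lmm}[An LHL implies phase error correction]
\label{lmm:LHL_to_PEC}
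Suppose that $\frac12d_1(\rho_{KEG})\le\varepsilon$ whenever $H_{\min}(\rho_{AE}|E)\ge n-T$.
Then $G$ is $(T,\varepsilon)$-phase correcting.
\end{Lmm}
\begin{proof}
Let $a$ be uniform, and give Eve the state $|S|^{-1/2}\sum_{u\in S}(-1)^{a\cdot u}\ket{u}$.
The leakage is at most $\log|S|$, and $\rho_E=\II/|S|$.
Given the key, Eve's state has rank $|S/C^g|$.
Projecting onto its support therefore has advantage $f(S,C^g)$.
\end{proof}

\section{Separation of phase error correction and leftover hashing}
\label{sec:main}

\subsection{Statement of the results}
Our main result says that lemma \ref{lmm:LHL_to_PEC} has no converse.

\begin{Thm}[Separation]
\label{thm:main}
There is an absolute constant $c$ such that, for every integer $T\ge1$ and every $0<\varepsilon\le1/2$, there is $n_0=2^{2^{O(T/\varepsilon)}}$ with the following property.
For all integers $R\ge1$ and $n\ge Rn_0$, there exists a random linear hash function $G$ with key length
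\begin{equation}
m=n-RT-\lceil\log(1/\varepsilon)\rceil
\label{eq:key_length}
\end{equation}
such that:
\begin{itemize}
\item[(i)] $G$ is $(RT,\varepsilon)$-phase correcting.
\item[(ii)] There is a finite-dimensional cq state, with $a$ uniformly distributed, which satisfies
\begin{equation}
H_{\min}(\rho_{AE}|E)\ge n-cR\log(T/\varepsilon)
\end{equation}
and $\frac12d_1(\rho^g_{KE})\ge0.99$ for every value $g$ of $G$.
\end{itemize}
\end{Thm}

The case $R=1$ gives the exponential gap.
The following theorem, proved in appendix \ref{sec:proof_converse}, shows that this gap cannot be widened.

\begin{Thm}[What phase error correction does imply]
\label{thm:converse}
Let $G$ be $(T,\varepsilon)$-phase correcting, with $T\ge1$ an integer.
If $H_{\min}(\rho_{AE}|E)\ge n-t$, then
\begin{equation}
d_1(\rho_{KEG})\le4\varepsilon+\sqrt{2^{t+1}\varepsilon/T}.
\end{equation}
\end{Thm}

\begin{Crl}
\label{crl:tight}
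Let $t^*(T,\varepsilon)$ be the supremum of those $t$ for which every $(T,\varepsilon)$-phase correcting hash function, of any block length, achieves $\frac12d_1(\rho_{KEG})\le\frac12$ on every state of leakage at most $t$.
For integers $T\ge1$ and $0<\varepsilon\le1/8$,
\begin{equation}
\log(T/\varepsilon)-3\le t^*(T,\varepsilon)\le c\log(T/\varepsilon).
\end{equation}
\end{Crl}

This is immediate from the two theorems.
By letting $R$ grow, we see that the gap cannot be absorbed in a finite-size correction of $o(n)$ bits.

\begin{Crl}[Constant rates]
\label{crl:rate}
For all $0<\varepsilon\le1/2$ and $\eta>0$ there is a rate $\varrho>0$ such that the following holds for all large $n$.
There exists a $(\varrho n,\varepsilon)$-phase correcting hash function of key length $(1-\varrho)n-O(1)$, for which $\frac12d_1(\rho_{KEG})\ge0.99$ on a state of leakage at most $\eta\varrho n$.
\end{Crl}
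\begin{proof}
Choose $T$ with $c\log(T/\varepsilon)\le\eta T/2$.
Put $\varrho=T/(2n_0)$ and $R=\lceil n/(2n_0)\rceil$.
For $n\ge2n_0$ we have $R\le n/n_0$ and $\varrho n\le RT\le\varrho n+T$, so theorem \ref{thm:main} applies.
\end{proof}

The rest of this section proves theorem \ref{thm:main}.
We first describe a system of measurements and turn it into a random code.
We then show that this code corrects phase errors, and that Eve can attack it.
Finally we adjust the block length and the key length.

\subsection{Measurements with no small classical model}
Suppose that a finite set carries partitions ${\cal P}_p$, indexed by $D$ values of $p$.
We call their parts {\it cells}.
The number of {\it collisions} of a subset $Z$ is
\begin{equation}
e(Z):=\sum_p\ \sum_{B\in{\cal P}_p,\ B\cap Z\ne\emptyset}\left(|B\cap Z|-1\right).
\end{equation}
It is always at most $D|Z|$.

\begin{proposition}
\label{prp:measurements}
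Let $\ell\ge3$ be an integer, $q$ a positive multiple of $20$, and $D=q^6$.
There are $2D$ projective measurements $\{P_x\}_{x\in\Omega_v}$ on a finite-dimensional space ${\cal K}$, indexed by $v\in\{\mathsf r_i,\mathsf c_i:i\in\ZZ_D\}$, and partitions ${\cal P}_p$ $(p\in\ZZ_D)$ of the disjoint union $\Omega=\bigsqcup_v\Omega_v$, with the following properties.
\begin{itemize}
\item[(a)] Each cell $B\in{\cal P}_p$ lies in $\Omega_{\mathsf r_i}\cup\Omega_{\mathsf c_{i+p}}$ for some $i$, and
\begin{equation}
P_B:=\sum_{x\in B\cap\Omega_{\mathsf r_i}}P_x=\sum_{x\in B\cap\Omega_{\mathsf c_{i+p}}}P_x .
\end{equation}
\item[(b)] Every $Z\subseteq\Omega$ with $|Z|\le2^\ell$ satisfies $e(Z)\le\kappa|Z|$, where $\kappa=3200\,\ell^2D/q$.
\item[(c)] $\log|\Omega|$ is bounded by a fixed polynomial in $2^\ell$ and $q$.
\end{itemize}
\end{proposition}

The proof is in appendix \ref{sec:proof_measurements}.
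Property (a) says that each ``row'' measurement $\mathsf r_i$ shares an observable with each ``column'' measurement $\mathsf c_j$.
A noncontextual assignment of outcomes would be a set of $2D$ points with $D^2$ collisions.
For $q\gg\ell^2$, property (b) excludes even a rough imitation of such an assignment by a set of up to $2^\ell$ points.

\subsection{Conversion to a linear code}
Fix an integer $\tau\ge150$, and apply proposition \ref{prp:measurements} with $\ell=4\tau$ and $q=2\cdot10^5\,\tau^4$.
Then
\begin{equation}
\kappa=0.256\,D/\tau^2\ge1,\quad \log(6D)\le24\log\tau+109,
\label{eq:parameters}
\end{equation}
and consequently
\begin{equation}
6\tau D\le4^\tau .
\label{eq:tau_large}
\end{equation}
Put $n_1=2|\Omega|$.
We identify $\{0,1\}^{n_1}$ with $\FF_4^\Omega$ through the self-dual basis of $\FF_4$.
The binary inner product then reads $u\cdot z=\sum_x\tr(u_xz_x)$, where $\tr:\FF_4\to\FF_2$ is the field trace.

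\begin{oframed}
\noindent\underline{{\bf Basic code} $C^{p,w}$}

\medskip
\begin{enumerate}
\item Choose $p\in\ZZ_D$ and weights $w\in(\FF_4^*)^\Omega$ uniformly at random.
\item The syndrome of $u\in\FF_4^\Omega$ consists of the sums $\sum_{x\in B}w_xu_x$, one for each cell $B\in{\cal P}_p$.
\item $C^{p,w}$ is the set of all $u$ with syndrome zero.
\end{enumerate}
\end{oframed}

We write $z/w$ for the coordinatewise quotient.
The dual code $(C^{p,w})^\perp$ consists of those $z$ for which $z/w$ is constant on each cell of ${\cal P}_p$.

\subsection{The basic code corrects phase errors}
We use the following notion of connectivity.

\begin{Dfn}
A set with a family of partitions is $\gamma$-connected if, for every split of the set into two nonempty parts, at least $\gamma$ of the partitions have a cell that meets both parts.
\end{Dfn}

\begin{Lmm}
\label{lmm:core}
If $e(S)>\gamma|S|\log|S|$, then $S$ has a $\gamma$-connected subset with at least two elements.
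\end{Lmm}
\begin{proof}
Suppose that there is no such subset.
We show $e(S')\le\gamma|S'|\log|S'|$ for all nonempty $S'\subseteq S$ by induction on the size.
If $|S'|\ge2$, there is a split $S'=S_1\sqcup S_2$ with $|S_1|\le|S_2|$ that is crossed by fewer than $\gamma$ partitions.
The difference $e(S')-e(S_1)-e(S_2)$ counts the cells that meet both parts, so it is at most $\gamma|S_1|$.
The claim follows because $\log|S_1|+1\le\log|S'|$.
\end{proof}

\begin{Lmm}[Coding theorem for the basic code]
\label{lmm:coding}
Every nonempty $S\subseteq\FF_4^\Omega$ with $|S|\le2^\tau$ satisfies $\EE_{p,w}f(S,C^{p,w})\le1/\tau$.
\end{Lmm}
\begin{proof}
Draw weights $w(p)$ independently for each $p$.
Partition $S$ in $D$ ways, by the cosets of the codes $C^{p,w(p)}$.
The quantity to be bounded is then $\EE\,e(S)/(D|S|)$.

If the support of $u$ meets a cell, the syndrome entry of that cell vanishes with probability at most $1/3$, independently for different cells.
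Hence, except with probability
\begin{equation}
D\,4^\tau3^{-3\tau}\le1/(6\tau),
\end{equation}
the following holds: whenever $u,u'\in S$ and $u-u'\in C^{p,w(p)}$, the support of $u-u'$ meets at most $3\tau$ cells of ${\cal P}_p$.
We show that $e(S)\le3\kappa\tau|S|$ in this event.
This suffices, since $3\kappa\tau/D+1/(6\tau)<1/\tau$.

Suppose otherwise.
By lemma \ref{lmm:core} there is a $3\kappa$-connected $S'\subseteq S$ with $|S'|\ge2$.
Let $Z\subseteq\Omega$ be the nonempty set of coordinates that are not constant on $S'$.
Call a pair $(p,B)$ with $B\in{\cal P}_p$ {\it touched} if $B$ meets the support of some $u-u'\in C^{p,w(p)}$ with $u,u'\in S'$.
Then:
\begin{itemize}
\item There are at most $N:=3\tau D4^\tau$ touched pairs, and $2N\le2^\ell$ by (\ref{eq:tau_large}).
\item A touched cell contains at least two points of $Z$, because a single nonzero term cannot give a zero syndrome entry.
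\item Each $x\in Z$ lies in a touched cell for at least $3\kappa$ values of $p$.
To see this, split $S'$ according to whether $u_x$ equals one fixed value that it attains, and use the connectivity.
\end{itemize}
If $|Z|\le2N$, the last two items give $e(Z)\ge3\kappa|Z|/2$.
If $|Z|>2N$, choose $Z'\subseteq Z$ with $|Z'|=2N$.
Summing over the touched pairs then gives
\begin{equation}
e(Z')\ge3\kappa|Z'|-N>\kappa|Z'|.
\end{equation}
Both cases contradict proposition \ref{prp:measurements}(b).
\end{proof}

\subsection{Eve's attack on the basic code}
Let $d=\dim{\cal K}$.
For $z\in\FF_4^\Omega$ define
\begin{equation}
U_v(z):=\sum_{x\in\Omega_v}(-1)^{\tr z_x}P_x .
\end{equation}
These are Hermitian unitaries, and $U_v(z+z')=U_v(z)U_v(z')$.
With $\zeta$ ranging over $\FF_4^*$, define an isometry from ${\cal K}$ to $\mathbb C^{6D}\otimes{\cal K}$ and a state by
\begin{eqnarray}
V_z&:=&(6D)^{-1/2}\sum_{v,\zeta}\ket{v,\zeta}\otimes U_v(\zeta z),\\
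\sigma_z&:=&V_zV_z^\dagger/d .
\end{eqnarray}
However large $d$ may be, this state is bounded by $6D$ times the completely mixed state:
\begin{equation}
\sigma_z\le6D\cdot\frac{\II}{6Dd}.
\label{eq:domination}
\end{equation}

Eve uses the following two operators:
\begin{align}
Y_w&:=\sum_{v,\zeta}\sum_{x\in\Omega_v}\ket{v,\zeta w_x}\bra{v,\zeta}\otimes P_x,\\
O_p(z)&:=\sum_{i,\zeta}\ket{\mathsf r_i,\zeta}\bra{\mathsf c_{i+p},\zeta}\otimes U_{\mathsf r_i}(\zeta z)U_{\mathsf c_{i+p}}(\zeta z)\nonumber\\
&\qquad+{\rm h.c.}
\end{align}
The first is unitary, and the second is a Hermitian unitary.
Direct substitution gives
\begin{equation}
Y_wV_z=V_{z/w},\qquad O_p(z)V_z=V_z .
\label{eq:stabilize}
\end{equation}

If $y$ is constant on each cell of ${\cal P}_p$, then $U_{\mathsf r_i}(\zeta y)=U_{\mathsf c_{i+p}}(\zeta y)$ by proposition \ref{prp:measurements}(a).
These two factors cancel in $O_p(z+y)$, so $O_p(z+y)=O_p(z)$.
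Therefore $O_p(z/w)$ depends only on the coset of $z$ modulo $(C^{p,w})^\perp$.
This coset is the hash value that belongs to the basic code, so the following test is well defined.

\begin{oframed}
\noindent\underline{{\bf Eve's test}}

\medskip
\noindent{\bf Input:} The state $\sigma_z^{\otimes7}$, the pair $(p,w)$, and a coset $z'+(C^{p,w})^\perp$.

\medskip
\begin{enumerate}
\item Apply $Y_w$ to each of the seven copies.
\item Measure $O_p(z'/w)$ on each copy.
\item Accept if all seven outcomes are $+1$.
\end{enumerate}
\end{oframed}

\begin{Lmm}
\label{lmm:attack}
Fix any $p,w,z$.
The test accepts with certainty if $z'=z$.
It accepts with probability less than $0.01$ if $z'$ is uniformly random.
\end{Lmm}
\begin{proof}
The first claim follows from (\ref{eq:stabilize}).
For the second, put $y=(z+z')/w$, which is uniform.
Given $y$, the mean outcome on one copy is $\xi=D^{-1}\sum_i\xi_i$, where
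\begin{equation}
\xi_i=\frac1{3d}\sum_\zeta\Tr\left\{U_{\mathsf r_i}(\zeta y)U_{\mathsf c_{i+p}}(\zeta y)\right\}\in[-1,1].
\end{equation}
The $\xi_i$ depend on disjoint sets of coordinates of $y$, and each has mean zero.
By Hoeffding's lemma, the acceptance probability is
\begin{equation}
\EE\left(\frac{1+\xi}2\right)^7\le2^{-7}\,\EE e^{7\xi}\le2^{-7}e^{49/(2D)}<0.01 .
\end{equation}
\end{proof}

\subsection{Proof of theorem \ref{thm:main}}
\label{sec:proof_main}
Take $\tau=\max\{150,\lceil4T/\varepsilon\rceil\}$ and $n_0=n_1+T+\lceil\log(1/\varepsilon)\rceil$.
The bound on $n_0$ follows from proposition \ref{prp:measurements}(c).
Let $n\ge Rn_0$, and define $m$ by (\ref{eq:key_length}), so that $m\ge n_1$.
Mark $R$ disjoint blocks of $n_1$ positions each.

\begin{oframed}
\noindent\underline{{\bf Hash function} $G$}

\medskip
\begin{enumerate}
\item Choose a block $r$ and a pair $(p,w)$ uniformly at random.
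\item Let $C_0\subseteq\{0,1\}^n$ be the code $C^{p,w}$ placed on block $r$, with zeros elsewhere.
\item Choose an $m$-dimensional code $C\supseteq C_0$ uniformly at random, and let $g$ be a generating matrix of $C$.
\end{enumerate}
\end{oframed}

\subsubsection{Phase error correction}
Let $|S|\le2^{RT}$, and let $X$ be uniform on $S$.
Let $S_r(X)$ be the set of elements of $S$ that agree with $X$ outside block $r$.
Then $\EE\log|S_r(X)|$ is the Shannon entropy of block $r$ given all other positions.
By the chain rule, the sum of these entropies over $r$ is at most $H(X)\le RT$.
Markov's inequality shows that $|S_r(X)|>2^\tau$ with probability at most $T/\tau$ over $r$ and $X$.
Applying lemma \ref{lmm:coding} to the remaining sets $S_r(X)$, we obtain
\begin{equation}
\EE f(S,C_0)\le(T+1)/\tau\le\varepsilon/2 .
\end{equation}
Two distinct cosets of $C_0$ lie in the same coset of $C$ with probability at most $2^{m-n}$.
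Hence
\begin{equation}
\EE\left(|S/C_0|-|S/C|\right)\le\tfrac12|S|^22^{m-n}\le\tfrac12\varepsilon|S|,
\end{equation}
and (i) follows.

\subsubsection{Attack}
Let $a$ be uniform, with blocks $a_1,\dots,a_R$, and give Eve the state $\bigotimes_r\sigma_{a_r}^{\otimes7}$.
By (\ref{eq:domination}), the leakage is at most $7R\log(6D)$.
By (\ref{eq:parameters}) and $T/\varepsilon\ge2$, this is at most $cR\log(T/\varepsilon)$ for an absolute constant $c$.

Given $g$, Eve selects any $(r,p,w)$ for which $C_0\subseteq C^g$.
Because of this inclusion, the key determines $a_r$ modulo $(C^{p,w})^\perp$, and she runs her test on block $r$.
An ideal key can be written as $g(a')$ with $a'$ uniform and independent of her system.
Thus lemma \ref{lmm:attack} gives (ii).
\hfill$\square$

\section{Application to the security proof of QKD}
\label{sec:application}
In this section, $G$ is the hash function constructed above with $R=1$.

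\subsection{The two assumptions on the sifted key are not interchangeable}
Ref.\ \cite{T20} converts a PEC-based proof to an LHL-based one as follows.
Let $X$ be the phase error, with distribution $\pi$, and let $H_{1/2}(X)=2\log\sum_u\sqrt{\pi(u)}$.
The assumption $H_{1/2}(X)\le h$ implies $H_{\min}(\rho_{AE}|E)\ge n-h$, and from that point on only the min-entropy is used.
For our hash function, this step discards the reason why the key is secret.

\begin{Crl}
\label{crl:QKD}
Let $h=T-\log(1/\varepsilon)$, with $T$ so large that $h\ge c\log(T/\varepsilon)$.
If $G$ is used for PA, then $H_{1/2}(X)\le h$ implies $d_1(\rho_{KEG})\le4\sqrt\varepsilon$.
On the other hand, there is a state with $H_{\min}(\rho_{AE}|E)\ge n-h$ and $d_1(\rho_{KEG})\ge1.98$.
\end{Crl}
\begin{proof}
Outside the $2^T$ most likely patterns we have $\sqrt{\pi(u)}\le2^{h/2-T}$.
The total probability there is thus at most $2^{h-T}=\varepsilon$, and lemma \ref{lmm:PEC} applies with $\delta=\varepsilon$.
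The second claim is theorem \ref{thm:main}(ii).
\end{proof}

\subsection{Decoding with quantum side information}
The conversion in the opposite direction uses a decoder with a quantum ancilla $\bar A$.
The uncertainty of the phase error is then measured by
\begin{equation}
H_{\max}(\rho_{X\bar A}|\bar A):=\max_{\sigma}\,2\log\left\|\sqrt{\rho_{X\bar A}}\,(\II\otimes\sqrt{\sigma_{\bar A}})\right\|_1 .
\end{equation}
If $\bar A$ is classical and this entropy is $h$, then $2^h$ is the average of $2^{H_{1/2}(X)}$ over the values of $\bar A$.
The argument just given shows that the codes $C^G$ then fail with probability at most $\varepsilon+2^{h-T}$.
This coding theorem has no quantum counterpart.

\begin{Crl}[Lossless condensers can fail with quantum side information]
\label{crl:compression}
There is a cq state with $H_{\max}(\rho_{X\bar A}|\bar A)\le c\log(T/\varepsilon)$ such that, for every value $g$ of $G$, any decoder which receives $\bar A$ and the syndrome of $X$ under $C^g$ fails with probability at least $1/2$.
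\end{Crl}
\begin{proof}
Let $u_{x,\zeta}$ be the string whose only nonzero entry is $\zeta\in\FF_4^*$ at the position $x\in\Omega$.
Take
\begin{equation}
\rho_{X\bar A}=\frac1{6Dd}\sum_{x,\zeta}\ket{u_{x,\zeta}}\bra{u_{x,\zeta}}\otimes P_x .
\end{equation}
The projector onto its support has partial trace $6D\,\II_{\bar A}$.
The Cauchy-Schwarz inequality therefore gives $H_{\max}\le\log(6D)$.

It can only help the decoder to receive the finer syndrome of $C_0\subseteq C^g$.
This syndrome reveals the cell $B\ni x$ and the value $\zeta w_x$.
Since $P_x\le P_B$ for $x\in B$, any POVM $\{E_x\}_{x\in B}$ satisfies $\sum_{x\in B}\Tr(E_xP_x)\le\Tr P_B$.
The success probability is thus at most $3\sum_{B\in{\cal P}_p}\Tr P_B/(6Dd)=1/2$.
\end{proof}

\section{Conclusion}
For general linear hash functions, the ability to correct classical phase errors is exponentially weaker than the conclusion of a leftover hashing lemma.
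Over all block lengths, it guarantees secrecy up to a leakage of order $\log(T/\varepsilon)$ and no further.
The quantum side information in the known equivalence between the two approaches therefore cannot be removed.

Our counterexample needs very long blocks, and the rate in corollary \ref{crl:rate} is correspondingly small.
It remains open whether the exponential gap occurs at polynomial block length, and how large the gap can be at the error rates of practical QKD.

\appendices

\section{Subspace designs and quadratic forms}
\label{sec:designs}
In this appendix and the next, all linear algebra on labels is over $\FF_2$.

\begin{Dfn}
Subspaces $C_1,\dots,C_D$ of a vector space form an $(L,\lambda)$-design if $\sum_j\dim(V\cap C_j)\le\lambda\dim V$ for every subspace $V$ of dimension at most $L$.
\end{Dfn}

The direct powers $C_j^{\oplus s}$ of a design form a design with the same parameters.
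Indeed, let $V'$ and $V''$ be the image and the kernel of the projection of $V$ onto the first summand.
Then $\dim(V\cap C_j^{\oplus s})\le\dim(V'\cap C_j)+\dim(V''\cap C_j^{\oplus(s-1)})$, and induction on $s$ applies.

\subsection{Sampling}
We say that some partitions {\it connect} a set if any two of its points are joined by a chain of points in which consecutive ones share a cell.

\begin{Lmm}
\label{lmm:sampling}
Let $j_1,\dots,j_\nu$ be independent and uniform in $\{1,\dots,D\}$.
\begin{itemize}
\item[(a)] If $S$ is $\gamma$-connected under $D$ partitions, then the $\nu$ sampled partitions connect $S$, except with probability at most $|S|e^{-\gamma\nu/(2D)}$.
\item[(b)] Let $(C_j)$ be an $(L,\lambda)$-design, with $\nu\lambda/D<1/2$ and $\dim V\le L$.
If $V=\sum_k(V\cap C_{j_k})$ with probability at least $1/2$, then $V=0$.
\end{itemize}
\end{Lmm}
\begin{proof}
(a) Add the partitions one at a time.
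If there are $N\ge2$ components, each of them is joined to another with probability at least $\gamma/D$.
The number of components therefore drops by at least $N\gamma/(2D)$ on average.
Thus the expectation of $N-1$ shrinks by a factor $1-\gamma/(2D)$ in each step, and Markov's inequality gives the claim.

(b) We have $\frac12\dim V\le\EE\sum_k\dim(V\cap C_{j_k})\le(\nu\lambda/D)\dim V$.
\end{proof}

\begin{Lmm}
\label{lmm:constant}
Let $\ell\ge3$, and let $C_1,\dots,C_D$ be a $(2^\ell,\lambda)$-design.
Let $S$ be $\gamma$-connected under $D$ partitions, where $|S|\le2^\ell$ and $\gamma\ge8\lambda\ell$.
Suppose that a map $\phi$ on $S$ satisfies $\phi(x)-\phi(x')\in C_j$ whenever $x,x'$ share a cell of the $j$-th partition.
Then $\phi$ is constant.
\end{Lmm}
\begin{proof}
We may assume $|S|\ge2$, so that $\gamma\le D$.
Let $V$ be spanned by all differences of values of $\phi$.
Put $\nu=\lceil2D\ell/\gamma\rceil<4D\ell/\gamma$.
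By lemma \ref{lmm:sampling}(a), $\nu$ random partitions connect $S$ except with probability $(2/e)^\ell<1/2$.
When they do, $V=\sum_k(V\cap C_{j_k})$.
Since $\nu\lambda/D<1/2$, lemma \ref{lmm:sampling}(b) gives $V=0$.
\end{proof}

\subsection{Existence of the matrices}
\begin{Lmm}
\label{lmm:matrices}
Let $D$ be a perfect square, let $s\ge\max\{4,4\log D\}$ be an integer, and put $m'=40\sqrt D\,s$.
There are $m'\times s$ matrices $M_1,\dots,M_D$ such that:
\begin{itemize}
\item[(a)] The spaces $\ker M_j^T$ form an $(s/2,\,200\sqrt D)$-design.
\item[(b)] For all $\varphi_1,\dots,\varphi_D\in\FF_2^s$ there is a matrix $Q$ such that each $M_j^TQM_j$ is symmetric with diagonal $\varphi_j$.
\end{itemize}
\end{Lmm}
\begin{proof}
Choose the matrices independently and uniformly.

(a) Put $\lambda=200\sqrt D$, and fix $V$ of dimension $k$ with $1\le k\le s/2$.
A union bound over the subspaces of $V$ shows that $\dim(V\cap\ker M_j^T)\ge k_j$ with probability at most $2^{kk_j-sk_j}\le2^{-sk_j/2}$.
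There are at most $2^{m'k}$ spaces $V$, and at most $D^{\lambda k}$ tuples $(k_j)$ with sum $\lambda k$.
So (a) fails with probability at most
\begin{equation}
\sum_{k\ge1}2^{m'k-s\lambda k/4}=\sum_{k\ge1}2^{-10\sqrt Dsk}<\frac12 .
\end{equation}

(b) Over $\FF_2$, the function $u\mapsto\varphi_j\cdot u$ is a quadratic form.
The matrices representing it are exactly the symmetric ones with diagonal $\varphi_j$.
It thus suffices that the linear map which sends $Q$ to the $D$ quadratic forms $u^TM_j^TQM_ju$ be onto.
Linear functionals on quadratic forms are given by the trace pairing with symmetric matrices.
So if the map is not onto, then
\begin{equation}
\sum_jM_jS_jM_j^T=0
\label{eq:dependency}
\end{equation}
for some symmetric matrices $S_j$, not all zero.

Fix such a tuple, of total rank $k$, where $1\le k\le Ds$.
Let $S$ be the block diagonal matrix with blocks $S_j$.
Let $M'$ and $M''$ be the upper and lower halves of $(M_1\cdots M_D)$, each with $h=20\sqrt D\,s$ rows.
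Eq.\ (\ref{eq:dependency}) implies $M'SM''^T=0$.

The rank of $M'S$ is distributed as that of a uniform $h\times k$ matrix.
Put $k_0=\lfloor\min(h,k)/2\rfloor$.
By a union bound over sets of $k_0$ columns that span the others, this rank is at most $k_0$ with probability at most
\begin{equation}
2^k2^{-(h-k_0)(k-k_0)}\le2^{k-hk/4}\le2^{-4sk}.
\end{equation}
If the rank is larger, then $M'SM''^T=0$ has conditional probability at most $2^{-h\min(h,k)/2}\le2^{-4sk}$.
Here we used $h^2=400Ds^2$ and $k\le Ds$.

There are at most $D^k4^{sk}\le8^{sk}$ tuples of total rank $k$.
Hence (b) fails with probability at most $2\sum_{k\ge1}2^{-sk}<1/2$.
\end{proof}

\section{Proof of proposition \ref{prp:measurements}}
\label{sec:proof_measurements}
We define a linear system with a right hand side $b$.
We show that it has an operator solution for every $b$, and then that for a suitable $b$ all small sets of labels have few collisions.

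\subsection{The generalized magic square}
Put $L=2^\ell$ and
\begin{equation}
D_1=q^2,\quad D=q^6,\quad s_1=2Lq,\quad s_2=4L^2q .
\end{equation}
We apply lemma \ref{lmm:matrices} twice.
With $(D_1,s_1)$ it gives $m_1\times s_1$ matrices $M_i$ $(i\in\ZZ_{D_1})$, where $m_1=40qs_1$.
With $(D,s_2)$ it gives $m_2\times s_2$ matrices $N_j$ $(j\in\ZZ_D)$, where $m_2=40q^3s_2$.
In particular:
\begin{itemize}
\item The spaces $\ker M_i^T$ form an $(L,200q)$-design.
\item The spaces $\ker N_j^T$ form an $(Ls_1,200q^3)$-design.
\end{itemize}

Let $b=(b_{ij})$ be an array of $s_1\times s_2$ matrices, indexed by $\ZZ_{D_1}\times\ZZ_D$.
A {\it row label} is an $s_1\times m_2$ matrix $\alpha$, and a {\it column label} is an $m_1\times s_2$ matrix $\beta$.
The constraint at position $(i,j)$ is
\begin{equation}
\alpha N_j+M_i^T\beta=b_{ij}.
\label{eq:constraint}
\end{equation}

In order to have as many rows as columns, we repeat each row $D/D_1$ times.
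That is, a row index $i\in\ZZ_D$ has the {\it type} $i\bmod D_1$, and $M_i$ and $b_{ij}$ depend only on this type.
The type of column $j$ is $j$ itself.
Let $\Omega_{\mathsf r_i}$ be a copy of the set of row labels, and $\Omega_{\mathsf c_j}$ a copy of the set of column labels.
The cells of ${\cal P}_p$ are the nonempty sets
\begin{equation}
\{\alpha\in\Omega_{\mathsf r_i}:\alpha N_j=o\}\cup\{\beta\in\Omega_{\mathsf c_j}:M_i^T\beta+b_{ij}=o\},
\label{eq:cells}
\end{equation}
where $j=i+p$ and $o$ ranges over the $s_1\times s_2$ matrices.
Property (c) is clear from these definitions.

\subsection{An operator solution for every right hand side}
We identify matrices with tensors, so that $(M\otimes N)y=MyN^T$, and we write $y\cdot y'$ for the entrywise inner product.

Regard $b$ as one $D_1s_1\times Ds_2$ matrix, and expand it in matrices of rank one:
\begin{equation}
b_{ij}=\sum_k\varphi_{ik}\otimes\varphi'_{jk}.
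\end{equation}
By lemma \ref{lmm:matrices}(b) there are $Q_k$ and $Q'_k$ such that $S_{ik}=M_i^TQ_kM_i$ and $S'_{jk}=N_j^TQ'_kN_j$ are symmetric, with diagonals $\varphi_{ik}$ and $\varphi'_{jk}$.
Put
\begin{equation}
\Lambda=\sum_kQ_k\otimes(Q'_k+Q_k'^T),\quad \Theta_i=\sum_kS_{ik}\otimes Q'_k .
\end{equation}
Let ${\cal K}$ have an orthonormal basis indexed by the $m_1\times m_2$ matrices.
Define unitaries by $W(z)\ket{y}=(-1)^{z\cdot\Lambda y}\ket{y+z}$.
They satisfy
\begin{equation}
W(z)W(z')=(-1)^{z\cdot\Lambda z'}W(z+z').
\end{equation}
Since $S_{ik}$ and $S'_{jk}$ are symmetric,
\begin{eqnarray}
(M_i\otimes\II)^T\Lambda(M_i\otimes\II)&=&\Theta_i+\Theta_i^T,\\
(\II\otimes N_j)^T\Lambda(\II\otimes N_j)&=&0 .
\end{eqnarray}
It follows that
\begin{eqnarray}
W_{\mathsf r_i}(z)&:=&(-1)^{z\cdot\Theta_iz}\,W(M_iz),\\
W_{\mathsf c_j}(z)&:=&W(zN_j^T)
\end{eqnarray}
are unitary representations of the additive groups of $s_1\times m_2$ and $m_1\times s_2$ matrices, respectively.
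Their spectral decompositions $W_v(z)=\sum_{x\in\Omega_v}(-1)^{x\cdot z}P_x$ define our measurements.

The matrix $(\II\otimes N_j)^T\Theta_i(\II\otimes N_j)=\sum_kS_{ik}\otimes S'_{jk}$ is symmetric with diagonal $b_{ij}$.
Its quadratic form is therefore $y\mapsto b_{ij}\cdot y$.
Hence, for every $s_1\times s_2$ matrix $y$,
\begin{equation}
W_{\mathsf r_i}(yN_j^T)=(-1)^{b_{ij}\cdot y}\,W_{\mathsf c_j}(M_iy).
\end{equation}
In terms of the projectors, this reads
\begin{equation}
\sum_{\alpha\in\Omega_{\mathsf r_i}}(-1)^{(\alpha N_j)\cdot y}P_\alpha=\sum_{\beta\in\Omega_{\mathsf c_j}}(-1)^{(M_i^T\beta+b_{ij})\cdot y}P_\beta .
\end{equation}
Fourier inversion in $y$ gives property (a) for the cells (\ref{eq:cells}).

\subsection{Choice of the right hand side}
Put $\delta=1600\,\ell/q$.

\begin{Dfn}
A pattern is a bipartite graph with sides ${\cal X}$ and ${\cal Y}$ and at most $L$ vertices, in which each $x\in{\cal X}$ has a row type $i(x)$, each $y\in{\cal Y}$ has a column type $j(y)$, and each $x$ has at most one neighbor of each column type.
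\begin{itemize}
\item It is solvable for $b$ if there are labels $\alpha_x,\beta_y$, not necessarily distinct, which satisfy the constraint (\ref{eq:constraint}) at $(i(x),j(y))$ for every edge $xy$.
\item A set of vertices is thin if its neighbors outside the set have at most $\delta D_1$ row types and at most $\delta D$ column types.
\item The pattern is robust if it has at least two vertices, and no nonempty set containing at most half of them is thin.
\end{itemize}
\end{Dfn}

In a robust pattern no single vertex is thin.
So each $x$ has neighbors of more than $\delta D$ types, and each $y$ has neighbors of more than $\delta D_1$ types.
We write ${\cal X}_I$ and ${\cal Y}_J$ for the vertices whose types lie in $I$ and $J$.

For each row type $i$, partition ${\cal Y}_J$ by the connected components of the graph induced on ${\cal X}_{\{i\}}\cup{\cal Y}_J$.
We call $J$ {\it good} if ${\cal Y}_J$ is $\delta D_1$-connected under these $D_1$ partitions and every $x$ has a neighbor in ${\cal Y}_J$.

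\begin{Lmm}
\label{lmm:good}
In a robust pattern, let $J$ consist of $\nu=q^3/800$ independent uniform column types.
Then $J$ is good with probability at least $3/4$.
\end{Lmm}
\begin{proof}
Fix a set $I$ of at most $\delta D_1$ row types.
For each column type $j$, partition ${\cal X}\setminus{\cal X}_I$ into the neighborhoods of the vertices of type $j$, together with singletons.

We claim that ${\cal X}\setminus{\cal X}_I$ is $\delta D$-connected.
Suppose that a split $A_1\sqcup A_2$ is crossed only by a set $J'$ of fewer than $\delta D$ types.
Every $y\notin{\cal Y}_{J'}$ has neighbors outside ${\cal X}_I$, and they all lie in the same part.
Add $y$ to that part.
This produces two disjoint nonempty sets whose outside neighbors lie in ${\cal X}_I\cup{\cal Y}_{J'}$.
Both are thin, and the smaller one contradicts robustness.

By lemma \ref{lmm:sampling}(a), the types in $J$ connect ${\cal X}\setminus{\cal X}_I$, except with probability $Le^{-\delta\nu/2}=Le^{-\ell q^2}$.
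Also, a given $x$ has no neighbor in ${\cal Y}_J$ with probability at most $e^{-\delta\nu}$.
Summing over all $I$ and $x$, the probability of any failure is at most
\begin{equation}
(2^{q^2}+1)\,2^\ell e^{-\ell q^2}\le1/4 .
\end{equation}

Suppose that no failure occurs.
Then for every $I$ as above, the graph on $({\cal X}\setminus{\cal X}_I)\cup{\cal Y}_J$ is connected, because each $y$ has a neighbor outside ${\cal X}_I$.
Every split of ${\cal Y}_J$ is therefore crossed by a row type outside $I$.
As $I$ was arbitrary, it is crossed by more than $\delta D_1$ row types.
\end{proof}

\begin{Lmm}[Rigidity]
\label{lmm:rigidity}
Suppose that $b_{ij}=0$ for all $j$ other than one type $j_0$.
Then in every solution of a robust pattern there is a matrix $\Phi$ such that $\alpha_x=M_{i(x)}^T\Phi$ for all $x$.
\end{Lmm}
\begin{proof}
Consider vectors $\mathbf a=(\mathbf a_x)_{x\in{\cal X}}$ with $\mathbf a_x\in\FF_2^{s_1}$.
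Let ${\cal T}$ be the space of those with $\mathbf a_x=M_{i(x)}^T\phi$ for all $x$, for a single $\phi\in\FF_2^{m_1}$.
Let ${\cal T}_j\supseteq{\cal T}$ be the space of those for which every $y$ of type $j$ has a vector $\phi_y$ such that $\mathbf a_x=M_{i(x)}^T\phi_y$ for all neighbors $x$ of $y$.

Let $J$ be good and $\mathbf a\in\bigcap_{j\in J}{\cal T}_j$.
If $y,y'\in{\cal Y}_J$ have a common neighbor of type $i$, then $\phi_y-\phi_{y'}\in\ker M_i^T$.
Since $\delta D_1=8\cdot200q\cdot\ell$, lemma \ref{lmm:constant} shows that $\phi_y$ is constant on ${\cal Y}_J$.
Every $x$ has a neighbor there, so $\mathbf a\in{\cal T}$.
Taking orthogonal complements, we obtain
\begin{equation}
{\cal T}^\perp=\sum_{j\in J}{\cal T}_j^\perp\quad\text{for good }J.
\label{eq:span}
\end{equation}

Now stack the labels $\alpha_x$ into a matrix $\mathbf A$ with $|{\cal X}|s_1$ rows.
Put $V=\mathbf A^T{\cal T}^\perp$, so that $\dim V\le Ls_1$.
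For $j\ne j_0$, the constraints say that every column of $\mathbf AN_j$ lies in ${\cal T}_j$.
Hence
\begin{equation}
\mathbf A^T{\cal T}_j^\perp\subseteq V\cap\ker N_j^T\quad(j\ne j_0).
\label{eq:inclusion}
\end{equation}
The random set $J$ of lemma \ref{lmm:good} is good and avoids $j_0$ with probability at least $3/4-\nu/D\ge1/2$.
In that event, (\ref{eq:span}) and (\ref{eq:inclusion}) give $V=\sum_{j\in J}(V\cap\ker N_j^T)$.
Since $\nu\cdot200q^3/D=1/4$, lemma \ref{lmm:sampling}(b) yields $V=0$.
Thus every column of $\mathbf A$ lies in ${\cal T}$, as claimed.
\end{proof}

\begin{Lmm}
\label{lmm:choice}
There is a right hand side $b$ for which no robust pattern is solvable.
\end{Lmm}
\begin{proof}
Fix a robust pattern.
The arrays $b$ for which it is solvable form a linear space ${\cal B}$.
Choose a vertex $y\in{\cal Y}$.
Let $j_0$ be its type, and $I$ the set of types of its neighbors.

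If $b\in{\cal B}$ is supported on column $j_0$, then lemma \ref{lmm:rigidity} gives
\begin{equation}
b_{ij_0}=M_i^T(\Phi N_{j_0}+\beta_y)\quad\text{for all }i\in I .
\end{equation}
So $(b_{ij_0})_{i\in I}$ lies in a fixed subspace of dimension at most $m_1s_2$, within a space of dimension $|I|s_1s_2$.
Since $|I|>\delta D_1>m_1/s_1$, the codimension of ${\cal B}$ is at least $s_2$.

A uniformly random $b$ therefore lies in ${\cal B}$ with probability at most $2^{-s_2}$.
The number of patterns is at most $L(2D)^L2^{L^2}<2^{s_2}$, and the union bound completes the proof.
\end{proof}

\subsection{Counting collisions}
Fix $b$ as in lemma \ref{lmm:choice}, and let $Z\subseteq\Omega$ with $|Z|\le L$.
By (\ref{eq:cells}),
\begin{equation}
e(Z)=\sum_ve(Z\cap\Omega_v)+e_\times,
\label{eq:split_collisions}
\end{equation}
where $e_\times$ counts the pairs $(p,B)$ for which $B\cap Z$ contains both a row label and a column label.

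\subsubsection{Collisions within one measurement}
On $\Omega_{\mathsf r_i}$, the $D$ partitions are those into cosets of the spaces $(\ker N_j^T)^{\oplus s_1}$.
Lemma \ref{lmm:constant}, applied to the identity map, shows that $Z\cap\Omega_{\mathsf r_i}$ has no $1600q^3\ell$-connected subset with two or more elements.
Since $1600q^3\ell\le\delta D$, lemma \ref{lmm:core} gives
\begin{equation}
e(Z\cap\Omega_v)\le\delta D\ell\,|Z\cap\Omega_v|
\label{eq:same_side}
\end{equation}
for $v=\mathsf r_i$.

On $\Omega_{\mathsf c_j}$, the partitions are those into cosets of the $D_1$ spaces $(\ker M_i^T)^{\oplus s_2}$, each repeated $D/D_1$ times.
The same argument, with connectivity $1600q\ell=\delta D_1$, gives (\ref{eq:same_side}) for $v=\mathsf c_j$.

\subsubsection{Collisions between rows and columns}
For each pair $(p,B)$ counted by $e_\times$, join one row label and one column label of $B\cap Z$ by an edge.
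Each vertex receives at most one edge for each $p$.
So a row vertex has at most one neighbor of each column type, and a column vertex has at most $D/D_1$ neighbors of each row type.

This graph is a pattern, and its own labels solve it.
By the choice of $b$, none of its induced subgraphs is robust.
Hence every induced subgraph with at least two vertices has a nonempty thin set $A$ containing at most half of its vertices.
At most $\delta D|A|$ edges of the subgraph leave $A$.
The induction in the proof of lemma \ref{lmm:core} now gives $e_\times\le\delta D\ell|Z|$.

Together with (\ref{eq:split_collisions}) and (\ref{eq:same_side}), this yields $e(Z)\le2\delta D\ell|Z|=\kappa|Z|$, which is property (b).
\hfill$\square$

\section{Proof of theorem \ref{thm:converse}}
\label{sec:proof_converse}
We discard a small set of functions $g$, and apply to the rest the Fourier argument that is used for almost dual universal$_2$ functions \cite{FS08,TH13}.

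Choose nonzero vectors $u_1,\dots,u_T$ successively, with $u_i$ maximizing
\begin{equation}
\Pr\left(u_i\in C^G,\ u_1,\dots,u_{i-1}\notin C^G\right).
\end{equation}
Call $g$ {\it bad} if $C^g$ contains some $u_i$.
The span $S$ of these vectors has $|S|\le2^T$, and $f(S,C^g)\ge1/2$ for bad $g$.
Hence $\Pr(G\text{ is bad})\le2\varepsilon$.
This probability is the sum of the $T$ maxima, so every $u\ne0$ satisfies
\begin{equation}
\Pr\left(u\in C^G,\ G\text{ is not bad}\right)\le2\varepsilon/T .
\label{eq:dual_universal}
\end{equation}

Choose a state $\sigma$ with $\rho^a_E\le2^{t-n}\sigma$ for all $a$.
Write $\|\Delta\|_\sigma=\|\sigma^{-1/4}\Delta\sigma^{-1/4}\|_2$ for operators on the support of $\sigma$.
H\"older's inequality gives $\|\Delta\|_1\le\|\Delta\|_\sigma$.
Put $\hat\rho(u)=\sum_a(-1)^{u\cdot a}\rho^a_E$.
The block of $\rho^g_{KE}-2^{-m}\II_K\otimes\rho_E$ with key value $k$ is $2^{-m}\sum_{y\ne0}(-1)^{y\cdot k}\hat\rho(g^Ty)$.
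The Cauchy-Schwarz inequality and Parseval's identity then give
\begin{eqnarray}
d_1(\rho^g_{KE})^2&\le&\sum_{u\in C^g\setminus\{0\}}\|\hat\rho(u)\|_\sigma^2,\\
\sum_u\|\hat\rho(u)\|_\sigma^2&=&2^n\sum_a\|\rho^a_E\|_\sigma^2\ \le\ 2^t .
\end{eqnarray}
By (\ref{eq:dual_universal}) and Jensen's inequality, the functions that are not bad contribute at most $\sqrt{2^{t+1}\varepsilon/T}$ to $d_1(\rho_{KEG})$.
The bad ones contribute at most $4\varepsilon$.
\hfill$\square$

\end{document}
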